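# PRIMAL ERROR BOUNDS FOR THE METHOD OF MULTIPLIERS WITH POSSIBLY UNBOUNDED DUAL ITERATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov proved the estimate $\|x^k-\bar x\|=O(\delta_k^{1/2})$ for the method of multipliers, where $\delta_k$ is a computable residual. They used the second-order sufficient condition in which the multiplier may depend on the critical direction, and assumed global solution of subproblems, primal convergence and dual boundedness. Under the same second-order condition, we remove the last two assumptions when the penalty parameter follows the standard update rule and the subproblems are minimized, possibly inexactly, in a fixed small ball around $\bar x$. The iterates then converge, and the estimate holds with an extra factor $o(\log^{1/2}(1/\delta_k))$. The factor is $O(\log^{1/4}(1/\delta_k))$ under a logarithmic smoothness condition weaker than Hölder continuity of second derivatives. The exponent $1/4$ is attained in that smoothness class, and a positive power of the logarithm is needed even for quadratic data. For convergent primal and bounded dual sequences, we extend the original estimate to approximate stationary points produced by any algorithm. No constraint qualification is used.

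**Key words.** Error bound, method of multipliers, unbounded dual sequence, second-order sufficiency, Lagrangian relaxation.

**AMS subject classifications.** 90C30, 90C31, 65K05

## 1 Introduction

Let $\bar x$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)=0,\ G(x)\le 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and $G:\mathbf R^n\to\mathbf R^m$ are continuously differentiable, and twice differentiable at $\bar x$. All norms are Euclidean. We write

$$g=(F,G),\quad y=(\lambda,\mu),\quad K=\{0\}\times\mathbf R^m_-,\quad L(x,y)=f(x)+\langle y,g(x)\rangle,\quad H(y)=\frac{\partial^2L}{\partial x^2}(\bar x,y).$$

Denote by $\mathcal M(\bar x)$ the set of Lagrange multipliers at $\bar x$, by $A(\bar x)$ the set of active inequality constraints, and by

$$C(\bar x)=\{\xi\mid F'(\bar x)\xi=0,\ \langle G_i'(\bar x),\xi\rangle\le0,\ i\in A(\bar x),\ \langle f'(\bar x),\xi\rangle\le0\}$$

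the critical cone. The first-order sufficient condition (FOSC) is $C(\bar x)=\{0\}$. The second-order sufficient condition (SOSC) is

$$\forall\,\xi\in C(\bar x)\setminus\{0\}\quad\exists\,y\in\mathcal M(\bar x)\ \text{ s.t. }\ \langle H(y)\xi,\xi\rangle>0. \tag{1.2}$$

A multiplier that serves in (1.2) for all $\xi$ at once is called *universal*. By the Farkas lemma, FOSC implies $\mathcal M(\bar x)\neq\emptyset$, and hence so does SOSC. Under FOSC every multiplier is universal, whereas under SOSC there may be no universal multiplier.

Our starting point is the theorem of Izmailov and Solodov [22, Theorem 3.1] on the method of multipliers. With the residual $\delta_k$ recalled in Section 3, it states that

$$\|x^k-\bar x\|^2+|f(x^k)-f(\bar x)|=O(\delta_k) \tag{1.3}$$

under SOSC, and that $\|x^k-\bar x\|=O(\delta_k)$ under FOSC. Besides a positive lower bound on the penalty parameters $c_k$, it makes three assumptions:

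(a) each $x^k$ is a global minimizer of the augmented Lagrangian;

(b) $\{x^k\}$ converges to $\bar x$;

(c) the dual sequence $\{y^k\}$ is bounded.

The exponents are sharp [22, Examples 3.1, 3.2], so we concentrate on the assumptions.

To our knowledge, later work does not remove (c) under (1.2) alone. Lipschitzian error bounds hold near universal multipliers [16] and, more generally, near noncritical ones [20]. The local convergence theorems in [13, 17, 21] start the method near such a multiplier, and the rates in [10] require a locally unique multiplier. For safeguarded methods, which truncate the multiplier estimates [5, 6], boundedness of the computed multipliers is obtained in [3] from a constraint qualification. Without safeguards, estimates of the type $\|y^k\|^2=O(kc_k)$ are available [1, 15], but these are too weak to yield anything close to (1.3).

To describe our results, put $\Psi=(f,g)$ and

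$$\omega(t)=t+\sup_{0<\|d\|\le t}\frac{\|\Psi'(\bar x+d)-\Psi'(\bar x)-\Psi''(\bar x)d\|}{\|d\|},\qquad \omega(0)=0.$$

This function is nondecreasing and tends to zero as $t\to0+$. The condition

$$\omega(t)=O(\log^{-1/2}(1/t))\quad\text{as }t\to0+ \tag{1.4}$$

holds, in particular, if the second derivatives are Hölder continuous near $\bar x$.

The main result is Theorem 3.2. It assumes SOSC, the standard rule for updating $c_k$, and a local, inexact form of (a). It proves (b), dispenses with (c), and under (1.4) gives

$$\|x^k-\bar x\|^2+|f(x^k)-f(\bar x)|=O\big(\delta_k\log^{1/2}(1/\delta_k)\big). \tag{1.5}$$

The initial multiplier and penalty parameter are arbitrary. Without (1.4), the right-hand side becomes $o(\delta_k\log(1/\delta_k))$. If a universal multiplier exists, the logarithm disappears.

Three examples delimit this result. For quadratic data, the exponent of the logarithm in (1.5) cannot be taken below $1/6$. In the class (1.4), the exponent $1/2$ is attained. Without a rule for $c_k$, SOSC together with (a) and (b) gives no Hölder estimate with a problem-independent exponent.

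When (b) and (c) do hold, (a) can be replaced by approximate stationarity (Theorem 3.1). This follows from an algorithm-independent bound (Theorem 2.1), for which SOSC is also necessary at local minimizers of the exact penalty function (Theorem 2.2).

For bounded multipliers, these last results have close relatives. Anitescu [4] showed that quadratic growth and the Mangasarian–Fromovitz condition make a solution an isolated stationary point. The links between quadratic growth, subregularity of the subdifferential and error bounds are developed in [9, 11, 12], and Hölder stability of stationary points is studied in [14, 19]. The feature needed here is the explicit dependence on $\|y\|$, which allows the multipliers to be unbounded.

## 2 Some Perturbation Estimates

In this section we abbreviate

$$d=x-\bar x,\qquad \varphi=f(x)-f(\bar x),\qquad \varphi_+=\max\{0,\varphi\},\qquad r=\frac{\partial L}{\partial x}(x,y).$$

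The following growth properties are standard (cf. [8]). We prove them in the form used below.

**Proposition 2.1** *In each of the following cases there exist $\varepsilon,\gamma,\sigma>0$ such that the stated inequality holds whenever $\|d\|\le\varepsilon$ and $g(x)-u\in K$.*

*(i) Under SOSC,*
$$\varphi+\sigma\|u\|\ge\gamma\|d\|^2. \tag{2.1}$$

*(ii) Under FOSC, $\varphi+\sigma\|u\|\ge\gamma\|d\|$.*

*(iii) If $\bar y$ is a universal multiplier, $\varphi+\langle\bar y,u\rangle\ge-\sigma\|u\|^2$.*

**Proof.** For every fixed $y\in\mathcal M(\bar x)$ we have $\langle y,g(x)-u\rangle\le0$, and therefore

$$\varphi+\langle y,u\rangle\ge L(x,y)-L(\bar x,y)=\tfrac12\langle H(y)d,d\rangle+o(\|d\|^2). \tag{2.2}$$

If an assertion fails, take $(x^j,u^j)$ violating it for $\varepsilon=\gamma=1/j$ and $\sigma=j$. In each case $d^j\ne0$, and we may assume that $d^j/\|d^j\|\to\xi$. Note that $\xi\in C(\bar x)$ whenever $\|u^j\|=o(\|d^j\|)$ and $\varphi_j\le o(\|d^j\|)$.

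In case (i), (2.2) with any multiplier gives $\|u^j\|=o(\|d^j\|^2)$. Thus $\xi\in C(\bar x)$, and (2.2) gives $\langle H(y)\xi,\xi\rangle\le0$ for every $y\in\mathcal M(\bar x)$, contrary to SOSC.

In case (ii), $\varphi_j=O(\|d^j\|)$ gives $\|u^j\|=o(\|d^j\|)$. Thus $\xi\in C(\bar x)$, contrary to FOSC.

In case (iii), (2.2) gives $j\|u^j\|^2=O(\|d^j\|^2)$, and so $\varphi_j<-\langle\bar y,u^j\rangle=o(\|d^j\|)$. Thus $\xi\in C(\bar x)$ and $\langle H(\bar y)\xi,\xi\rangle\le0$, again a contradiction. ∎

Call a triple $(x,y,u)$ *admissible* if

$$g(x)-u\in K,\qquad \mu\ge0,\qquad\langle y,g(x)-u\rangle=0.$$

The next inequality replaces the comparison of optimal values used in [22].

**Proposition 2.2** *Under SOSC, there exist $\varepsilon_0,\beta>0$ such that every admissible triple with $\|d\|\le\varepsilon_0$ and $\|u\|\le\varepsilon_0$ satisfies*

$$\varphi+\langle y,u\rangle\le\|r\|\|d\|+\beta(1+\|y\|)\,\omega(\|d\|)\,(\varphi_++\|u\|). \tag{2.3}$$

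**Proof.** The constants in this proof do not depend on the triple. Choose $\varepsilon_0$ so small that (2.1) applies and $G_i(x)-u_{l+i}<0$ for $i\notin A(\bar x)$. Then $\mu_i=0$ for these $i$, and

$$\varphi+\langle y,u\rangle=L(x,y)-L(\bar x,y).$$

Put $Y=1+\|y\|$, $\omega=\omega(\|d\|)$ and $\bar r=\frac{\partial L}{\partial x}(\bar x,y)$. The definition of $\omega$ and integration along $d$ give

$$\|r-\bar r-H(y)d\|\le Y\omega\|d\|,$$

$$\big|L(x,y)-L(\bar x,y)-\langle\bar r,d\rangle-\tfrac12\langle H(y)d,d\rangle\big|\le\tfrac12Y\omega\|d\|^2.$$

The first relation implies $\|\bar r\|\le\|r\|+O(Y\|d\|)$. Eliminating $H(y)$ between the two, we get

$$\varphi+\langle y,u\rangle\le\tfrac12\langle r+\bar r,d\rangle+Y\omega\|d\|^2. \tag{2.4}$$

Let $\xi$ be the projection of $d$ onto $C(\bar x)$, so that $\|d-\xi\|\le\|d\|$. By Hoffman's lemma [18], the distance to the solution set of a consistent linear system is at most a constant times the violation of that system. Hence

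$$\|d-\xi\|=O(\varphi_++\|u\|+\|d\|^2).$$

Since $\xi$ is critical and $\mu\ge0$ vanishes outside $A(\bar x)$, we have $\langle\bar r,\xi\rangle\le0$. It follows that

$$\langle\bar r,d\rangle\le\|\bar r\|\|d-\xi\|\le\|r\|\|d\|+O\big(Y\|d\|(\varphi_++\|u\|+\|d\|^2)\big).$$

Substitute this into (2.4). Since $\|d\|\le\omega$, and $\|d\|^2=O(\varphi_++\|u\|)$ by (2.1), we obtain (2.3). ∎

**Theorem 2.1** *Let SOSC hold. There exists $\eta>0$ such that, uniformly over admissible triples with $(1+\|y\|)\,\omega(\|d\|)\le\eta$,*

$$\|d\|^2+|\varphi|=O\big(\|r\|^2+(1+\|y\|)\|u\|\big). \tag{2.5}$$

*If FOSC holds and also $\|r\|\le\eta$, then $\|d\|+|\varphi|=O((1+\|y\|)\|u\|)$.*

**Proof.** Take $\eta\le\min\{\varepsilon_0,1/(2\beta)\}$, so that $\|d\|\le\varepsilon_0$. Both estimates are trivial if $\|u\|>\varepsilon_0$. Otherwise, (2.3) gives

$$\varphi_+\le2\|r\|\|d\|+2(1+\|y\|)\|u\|. \tag{2.6}$$

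Combining this with (2.1) and $2\|r\|\|d\|\le\gamma\|d\|^2/2+2\|r\|^2/\gamma$ gives the estimate of $\|d\|^2$. The estimate of $|\varphi|$ then follows from (2.6) and $\varphi\ge-\sigma\|u\|$.

Under FOSC, use Proposition 2.1(ii) in place of (2.1), and decrease $\eta$ so that $\eta\le\min\{\varepsilon,\gamma/4\}$. Then $2\|r\|\|d\|\le\gamma\|d\|/2$, and the same argument applies. ∎

For the converse, let $P_\sigma(x)=f(x)+\sigma\operatorname{dist}(g(x),K)$. The proof follows the usual route from subregularity to quadratic growth (cf. [11]).

**Theorem 2.2** *Let $\bar x$ be a local minimizer of $P_\sigma$ for some $\sigma>0$. Then SOSC holds if and only if $\|d\|^2=O(\|r\|^2+\|u\|)$ over admissible triples with $x$ near $\bar x$ and $\|y\|\le\sigma+1$.*

**Proof.** The "only if" part follows from Theorem 2.1. For the other part, note that stationarity of $\bar x$ for $P_\sigma$ gives $\mathcal M(\bar x)\neq\emptyset$. Suppose that $\langle H(y)\xi,\xi\rangle\le0$ for some unit vector $\xi\in C(\bar x)$ and all $y\in\mathcal M(\bar x)$. Linear programming duality provides $z$ such that

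$$F'(\bar x)z+F''(\bar x)[\xi,\xi]=0,\qquad \langle f'(\bar x),z\rangle+f''(\bar x)[\xi,\xi]\le0,$$

$$\langle G_i'(\bar x),z\rangle+G_i''(\bar x)[\xi,\xi]\le0,\quad i\in A(\bar x).$$

Hence $x_t=\bar x+t\xi+t^2z/2$ satisfies $P_{\sigma+1}(x_t)\le f(\bar x)+\eta_t^2t^2$, with $0<\eta_t\to0$ as $t\to0+$.

Let $x$ minimize $P_{\sigma+1}(\cdot)+\eta_t\|\cdot-x_t\|^2$ over a fixed closed ball around $\bar x$ on which $P_\sigma\ge f(\bar x)$. Let $g(x)-u$ be the projection of $g(x)$ onto $K$. Then

$$\|u\|+\eta_t\|x-x_t\|^2\le\eta_t^2t^2.$$

Thus $\|d\|=t+o(t)$, $\|u\|=o(t^2)$, and $x$ is interior to the ball for small $t$. Stationarity at $x$ gives $y$ normal to $K$ at $g(x)-u$, with $\|y\|\le\sigma+1$ and $r=-2\eta_t(x-x_t)=o(t)$. These admissible triples violate the assumed bound. ∎

## 3 Augmented Lagrangian

For $c>0$, the augmented Lagrangian is

$$L_c(x,y)=f(x)+\frac1{2c}\big(\|\lambda+cF(x)\|^2+\|\max\{0,\mu+cG(x)\}\|^2-\|y\|^2\big).$$

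Starting from $y^0\in\mathbf R^l\times\mathbf R^m_+$, the method of multipliers obtains $x^k$ by minimizing $L_{c_k}(\cdot,y^k)$, perhaps approximately, and sets

$$y^{k+1}=y^k+c_ku^k,\qquad u^k=\big(F(x^k),\ \max\{-\mu^k/c_k,G(x^k)\}\big). \tag{3.1}$$

The residual of [22] is $\delta_k=\|u^k\|$. Put $d^k=x^k-\bar x$, $\varphi_k=f(x^k)-f(\bar x)$ and $r^k=\frac{\partial L_{c_k}}{\partial x}(x^k,y^k)$. However $x^k$ is chosen, the triple $(x^k,y^{k+1},u^k)$ is admissible, and

$$r^k=\frac{\partial L}{\partial x}(x^k,y^{k+1}),\qquad L_{c_k}(x^k,y^k)=f(x^k)+\frac{\|y^{k+1}\|^2-\|y^k\|^2}{2c_k}. \tag{3.2}$$

We first keep assumptions (b) and (c). The case $r^k=0$ below contains [22, Theorem 3.1].

**Theorem 3.1** *Let $c_k>0$ be arbitrary, let $x^k\to\bar x$, and let the sequence $\{y^k\}$ given by (3.1) be bounded.*

*(i) If FOSC holds and $r^k\to0$, then $\|d^k\|+|\varphi_k|=O(\delta_k)$.*

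*(ii) If SOSC holds, then $\|d^k\|^2+|\varphi_k|=O(\|r^k\|^2+\delta_k)$.*

**Proof.** Since $(1+\|y^{k+1}\|)\,\omega(\|d^k\|)\to0$, Theorem 2.1 applies to $(x^k,y^{k+1},u^k)$ for all large $k$. ∎

We now drop (b) and (c). Assume SOSC, and fix $\varepsilon,\gamma,\sigma$ as in Proposition 2.1(i). In place of (a), we require

$$\|x^k-\bar x\|\le\varepsilon,\qquad L_{c_k}(x^k,y^k)\le f(\bar x). \tag{3.3}$$

Since $L_{c_k}(\bar x,y^k)\le f(\bar x)$, this holds for any point of the ball that is no worse than $\bar x$ in the subproblem. Using an upper bound on $L_{c_k}$ together with (3.2) to control the multipliers is a device found in [1, 15].

**Proposition 3.1** *Under SOSC, (3.1) and (3.3),*

$$\|y^{k+1}\|^2-\|y^k\|^2\le-2c_k\varphi_k\le2\sigma c_k\delta_k, \tag{3.4}$$

$$\|d^k\|^2+|\varphi_k|=O\big((1+\|y^k\|)\delta_k\big). \tag{3.5}$$

**Proof.** Relation (3.4) follows from (3.2), (3.3) and (2.1). Its left-hand side equals $2c_k\langle y^k,u^k\rangle+c_k^2\delta_k^2$, so $\varphi_k\le\|y^k\|\delta_k$. Together with (2.1), this gives (3.5). ∎

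Fix $\theta\in(0,1)$ and $\tau>1$. We require that, for each $k\ge1$,

$$\text{either}\quad c_{k+1}\ge\tau c_k,\qquad\text{or}\quad c_{k+1}=c_k\ \text{ and }\ \delta_k\le\theta\delta_{k-1}. \tag{3.6}$$

This includes the standard rule (cf. [6]), which multiplies $c_k$ by $\tau$ exactly when $\delta_k>\theta\delta_{k-1}$. It also includes $c_k=c_0\tau^k$. In the estimates below, the right-hand sides are understood as zero when $\delta_k=0$.

**Theorem 3.2** *Let SOSC hold, and let $y^0\in\mathbf R^l\times\mathbf R^m_+$ and $c_0>0$ be arbitrary. Suppose that the iterates satisfy (3.1) and (3.6), and that (3.3) holds for all large $k$. Then $x^k\to\bar x$ and $\delta_k\to0$.*

*If, in addition, $\|r^k\|=O(\delta_k^{1/2})$ as $k\to\infty$, the following assertions are valid.*

*(i) $\|x^k-\bar x\|^2+|f(x^k)-f(\bar x)|=o(\delta_k\log(1/\delta_k))$.*

*(ii) Under (1.4), estimate (1.5) holds.*

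*(iii) If a universal multiplier exists, then $\{y^k\}$ is bounded and (1.3) holds. Under FOSC, moreover, $\|x^k-\bar x\|=O(\delta_k)$.*

**Proof.** After discarding finitely many iterations, we may assume that (3.3) and (3.6) always hold. Put $V_k=c_k\delta_k=\|y^{k+1}-y^k\|$. Divide the iterations into *stages*, the maximal intervals on which $c_k$ is constant.

If some stage is infinite, then $\delta_k$ and $V_k$ eventually decrease geometrically. Hence $\{y^k\}$ converges, and all assertions follow from (3.5) and Proposition 2.1(ii). We therefore assume that the stages $I_1,I_2,\dots$ are finite. On $I_j$ we have $c_k\ge c_0\tau^{j-1}$.

*Step 1: convergence.* If $k-1,k,k+1\in I_j$, then $V_k\le\theta V_{k-1}$ by (3.6). Treating the last index of the stage separately, we obtain, for every nonempty $E\subset I_j$,

$$\sum_{k\in E}V_k\le\kappa\max_{k\in E}V_k,\qquad\kappa=1+\frac1{1-\theta}. \tag{3.7}$$

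Call iteration $k$ *expanding* if $\|y^{k+1}\|>\|y^k\|$. Let $N_j$ be the largest $V_k$ over expanding $k\in I_j$, with $N_j=0$ if there are none. Set

$$T_0=1+\|y^0\|^2,\qquad T_j=1+\max\{\|y^k\|^2\mid k\le1+\max I_j\}.$$

Sum (3.4) over the expanding iterations of $I_j$, and apply (3.7). This gives

$$T_j\le T_{j-1}+2\sigma\kappa N_j. \tag{3.8}$$

Since $V_k\le2\sqrt{T_j}$ on $I_j$, it follows that $\sqrt{T_j}-\sqrt{T_{j-1}}\le4\sigma\kappa$, so $\sqrt{T_j}=O(j)$. Using (3.5), we conclude that, uniformly in $k\in I_j$,

$$V_k=O(j),\qquad\delta_k=O(j\tau^{-j}),\qquad\|d^k\|^2=O(j^2\tau^{-j}). \tag{3.9}$$

Thus $x^k\to\bar x$ and $\delta_k\to0$. Moreover, for large $j$ and $k\in I_j$,

$$\|d^k\|\le\tau^{-j/4},\qquad\delta_k\le\tau^{-j/2}. \tag{3.10}$$

*Step 2: expanding iterations are short.* Put $\omega_j=\omega(\tau^{-j/4})$. Let $j$ be large and let $k\in I_j$ be expanding. Then $\delta_k>0$, and (3.4) gives $-\sigma\delta_k\le\varphi_k<0$. By (2.1), $\|d^k\|^2\le\sigma\delta_k/\gamma$, whence $\|r^k\|\|d^k\|=O(\delta_k)$. Proposition 2.2, applied to $(x^k,y^{k+1},u^k)$, now yields

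$$\langle y^{k+1},u^k\rangle\le O\big(\delta_k(1+\omega_j\sqrt{T_j})\big).$$

On the other hand,

$$0<\|y^{k+1}\|^2-\|y^k\|^2=c_k\big(2\langle y^{k+1},u^k\rangle-V_k\delta_k\big).$$

Therefore $N_j=O(1+\omega_j\sqrt{T_j})$.

*Step 3: assertions (i) and (ii).* Insert this bound into (3.8) and sum. Since $T_j$ is nondecreasing, $T_j=O(j+\sqrt{T_j}\sum_{i\le j}\omega_i)$. Consequently,

$$\sqrt{T_j}=O\Big(\sqrt j+\sum_{i=1}^j\omega_i\Big).$$

The right-hand side is $o(j)$, because $\omega_i\to0$. Under (1.4) it is $O(\sqrt j)$, because $\omega_i=O(i^{-1/2})$. For $k\in I_j$ we have $1+\|y^k\|\le2\sqrt{T_j}$, and (3.10) gives $j=O(\log(1/\delta_k))$ when $\delta_k>0$. Both assertions now follow from (3.5).

*Step 4: assertion (iii).* Let $\bar y$ be universal. By (3.4) and Proposition 2.1(iii), for large $k$,

$$\|y^{k+1}-\bar y\|^2-\|y^k-\bar y\|^2\le-2c_k(\varphi_k+\langle\bar y,u^k\rangle)\le O(V_k\delta_k).$$

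By (3.7) and (3.9), $\sum_{k\in I_j}V_k\delta_k=O(j^2\tau^{-j})$, which is summable in $j$. Hence $\{y^k\}$ is bounded. It remains to apply (3.5) and, under FOSC, Proposition 2.1(ii). ∎

The hypotheses on $x^k$ can always be met. Minimizers of $L_{c_k}(\cdot,y^k)$ over the ball $\|x-\bar x\|\le\varepsilon$ exist and satisfy (3.3). They converge to $\bar x$ by the first part of the theorem, so they are eventually interior, and then $r^k=0$. Iterates satisfying (a), (b) and (3.6) are covered as well.

The section ends with three examples. In each of them, $m=0$, $\bar x=0$, SOSC holds, and the $x^k$ are arbitrary global minimizers of the subproblems. The first example, like the accounting of squared norms in (3.8), was suggested by the relaxation method for inconsistent linear inequalities [2, 7].

**Example 3.1** (quadratic data). Let $x=(p,w)\in\mathbf R^3\times\mathbf R^2$ and

$$f(x)=-p_1^2-p_2^2+2p_1p_3+w_1^2,$$

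$$F(x)=\big(p_1^2-p_2^2,\ \ 2p_1p_2,\ \ p_3^2-2w_1w_2,\ \ w_2^2,\ \ (3p_iw_j)_{i\le3,\,j\le2}\big).$$

Here $\mathcal M(0)=\mathbf R^{10}$ and $C(0)=\mathbf R^5$. If $x\neq0$ and $F(x)=0$, then $f(x)=w_1^2>0$, so SOSC holds. By homogeneity, (2.1) holds for all $x$. Hence the subproblems are coercive, and under (3.6), Step 1 above gives $x^k\to0$ and $\delta_k\to0$.

Start with $\lambda_3=\lambda_4=1$ and all other multipliers zero. We show that, for every choice of $c_k>0$,

$$R_k:=\max_{i\le k}\frac{\|x^i\|^2}{\delta_i}\ge\text{const}\cdot k^{1/6}. \tag{3.11}$$

Write $\lambda,\lambda^+$ for consecutive dual iterates, and rescale the primal iterate as $x=\sqrt{c_k}\,x^k$. Then $x$ minimizes $\ell=f+\langle\lambda,F\rangle+\|F\|^2/2$, the update is $\lambda^+=\lambda+F(x)$, and the ratio in (3.11) is $\|x\|^2/\|F(x)\|$. Put $\zeta=p_1+\mathrm ip_2$ and $\Lambda=\lambda_1+\mathrm i\lambda_2$, so that $F_1+\mathrm iF_2=\zeta^2$.

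Optimality along the ray through $x$ gives $\ell(x)=-\|F(x)\|^2/2$. A point with $|\zeta|=1$, $\langle\Lambda,\zeta^2\rangle\le0$, $p_3=0$ and $w=0$ has $\ell\le-1/2$. Thus $\|F(x)\|\ge1$ at every iteration.

We verify by induction that the last six multipliers vanish, $\lambda_3,\lambda_4\ge1$, and $|\Lambda|\le2$. For unit vectors $\hat p,\hat w$, the function $\ell(\sqrt t\,\hat p,\sqrt s\,\hat w)$ is a quadratic polynomial in $(t,s)$. Its quadratic part is

$$\tfrac12\|ta+sb\|^2+\tfrac92ts,\qquad\text{where }\|a\|\le1,\ \|b\|\le\sqrt2.$$

This form is negative at $(1,-1)$, so there is no minimizer with $t,s>0$. Every iteration is therefore a *$w$-step* ($p=0$) or a *$p$-step* ($w=0$), and the last six multipliers stay zero. Clearly, $\lambda_4$ never decreases.

At a $w$-step, $\Lambda$ is unchanged and $w_2\ne0$. Comparison with $(-w_1,w_2)$ gives $w_1w_2\ge0$. Stationarity gives $\lambda_3^+=w_1/w_2$ and $\lambda_4^+=(\lambda_3^+)^2$, so $\lambda_3^+\ge1$.

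At a $p$-step, $\lambda_3^+=\lambda_3+p_3^2\ge1$, and stationarity gives

$$p_1=-\lambda_3^+p_3,\qquad\Lambda^+\bar\zeta=\zeta-p_3.$$

Hence $|p_3|\le|\zeta|$, $\zeta\ne0$ and $|\Lambda^+|\le2$. This completes the induction. Furthermore, $p_3^2\le|\zeta|^2=|\Lambda^+-\Lambda|\le4$, so $\ell(x)\ge-16$. The point $p=0$, $w=(1,\lambda_4^{-1/2})$ has $\ell\le9/2-2\lambda_3/\sqrt{\lambda_4}$. Consequently, $\lambda_3^+=O(\sqrt{\lambda_4})$ at $p$-steps.

We now count the iterations up to $k$, writing $R=R_k$ and noting that $R\ge1/\sqrt2$. At a $w$-step, $1\le\|F(x)\|\le2|w_2|\|w\|$ and $\|w\|^2\le R\|F(x)\|$. Hence

$$\|w\|\le2R|w_2|,\qquad\lambda_4^+\le4R^2,\qquad\lambda_4^+-\lambda_4=w_2^2\ge\frac1{4R}.$$

There are thus at most $16R^3$ such steps, and $\lambda_4\le4R^2$ throughout.

Over any run of consecutive $p$-steps, $\lambda_3^+=O(R)$. Therefore $\sum p_3^2=O(R)$ and $\sum p_1^2=O(R^3)$. Also $|\sum(p_1^2-p_2^2)|\le4$, since this sum is the change in $\lambda_1$. As $\|p\|^2\ge\|F(x)\|\ge1$, the run has length $O(R^3)$. Altogether $k=O(R^6)$, which proves (3.11).

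Under the standard rule, or for $c_k=\tau^k$, the inequality $\delta_k\ge1/c_k$ gives $\log(1/\delta_k)=O(k)$. Hence

$$\limsup_{k\to\infty}\frac{\|x^k-\bar x\|^2}{\delta_k\log^{1/6}(1/\delta_k)}>0.$$

In particular, (1.3) fails, although every assumption of [22, Theorem 3.1] except (c) holds.

The remaining two examples share the following construction. Let $x=(\zeta,w)\in\mathbf C\times\mathbf R$, $\rho=|\zeta|^2$, $s=w^2$, and

$$f(x)=s-\rho,\qquad F(x)=(\zeta^2,\ h(\rho)-\chi(s)).$$

Here $h,\chi$ are nondecreasing $C^1$ functions on $\mathbf R_+$ that vanish at zero together with their derivatives. Every $y=(\Lambda,\nu)\in\mathbf C\times\mathbf R$ is a multiplier, and $\langle H(y)x,x\rangle=2(s-\rho+\langle\Lambda,\zeta^2\rangle)$. Thus SOSC holds. The subproblems are coercive. We start at $k=1$ with $y^1=0$.

Minimizing over the argument of $\zeta$ gives $\langle\Lambda^k,(\zeta^k)^2\rangle=-|\Lambda^k|\rho_k$, so $|\Lambda^{k+1}|=\big||\Lambda^k|-c_k\rho_k\big|$. The resulting function has negative derivative in $\rho$ at $\rho=0$. Hence $\rho_k>0$, and

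$$c_k\rho_k=1+|\Lambda^k|-\nu^{k+1}h'(\rho_k),\qquad s_k=0\ \text{ or }\ \nu^{k+1}\chi'(s_k)=1.$$

By induction, $\nu^k\ge0$ and $|\Lambda^k|\le1$. Therefore

$$1-\nu^{k+1}h'(\rho_k)\le c_k\rho_k\le2. \tag{3.12}$$

Finally, with $b_k=\nu^k+c_kh(\rho_k)$, we have $\nu^{k+1}=b_k-c_k\chi(s_k)$, and $s_k$ minimizes

$$\Phi_k(s)=s-b_k\chi(s)+\tfrac12c_k\chi(s)^2,\qquad s\ge0.$$

**Example 3.2** (sharpness of (1.5)). Take $c_k=2e^k$, which satisfies (3.6) with $\tau=e$, and let $h'(\rho)=\frac14\log^{-1/2}(e+1/\rho)$. By (3.12), $h'(\rho_k)\le1/(4\sqrt k)$. Since $h$ is convex, $c_kh(\rho_k)\le1/(2\sqrt k)$. Thus $\nu^{k+1}\le b_k\le\sqrt k$, and $c_k\rho_k\ge3/4$. From $h(\rho)\ge(\rho/2)h'(\rho/2)$ we obtain

$$c_kh(\rho_k)\ge\alpha/\sqrt k, \tag{3.13}$$

where $\alpha>0$ does not depend on $\chi$.

Let $B$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set

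$$a=\frac3\alpha,\qquad k_j=4^j,\qquad S_j=\frac{\sqrt{k_j}}{c_{k_j}},\qquad\chi(s)=\sum_{j\ge1}\frac a{c_{k_j}}B(s/S_j).$$

The intervals $[S_j,2S_j]$ are disjoint, $\sum_{i\ge j}1/c_{k_i}\le2/c_{k_j}$, and $\log(1/S_j)\le k_j$. Hence $\chi(s)/s$, $\chi'(s)$ and $s\chi''(s)$ are all $O(\log^{-1/2}(1/s))$. The same is true for $h$, so the data are $C^2$ and satisfy (1.4).

From $\Phi_k(s_k)\le0$ we get $s_k\le b_k^2/(2c_k)\le k/(2c_k)$. Thus $x^k\to0$ and $\chi(s_k)=O(s_k/\sqrt k)$.

Suppose that $\|x^k\|^2=o(\sqrt k\,\delta_k)$. Since $\delta_k\le4/c_k+\chi(s_k)$, it follows that $c_ks_k=o(\sqrt k)$ and $c_k\chi(s_k)\to0$. In particular,

$$c_k\Phi_k(s_k)\ge-b_kc_k\chi(s_k)\ge-o(\sqrt k). \tag{3.14}$$

For large $k$, we also have $s_k<\sqrt k/c_k\le S_j$ whenever $k_j\le k$. Hence $c_k\chi(s_k)\le2ae^{k-k_{j+1}}$ for $k_j\le k<k_{j+1}$, and so $\sum_{i\le k}c_i\chi(s_i)=O(\log k)$. Together with (3.13), this gives $b_k\ge\alpha\sqrt k-O(\log k)$.

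Now take $k=k_j$. Then $a\le c_k\chi(2S_j)\le2a$, and

$$c_k\Phi_k(2S_j)\le2\sqrt k-ab_k+2a^2\le-\sqrt k+O(\log k).$$

For large $j$, this contradicts (3.14) and the optimality of $s_k$. Since $\delta_k\ge\rho_k\ge3e^{-k}/8$, we conclude that

$$\limsup_{k\to\infty}\frac{\|x^k-\bar x\|^2}{\delta_k\log^{1/2}(1/\delta_k)}>0.$$

**Example 3.3** (slowly increasing parameters). Fix an integer $q\ge2$, and take $h(\rho)=\rho^2$, $\chi(s)=s^q$ and $c_k=\sqrt k$. Put $t_k=c_k^{-1/(2q-1)}$.

If $s_k>0$, then $q\nu^{k+1}s_k^{q-1}=1$, and

$$0\ge\Phi_k(s_k)/s_k=1-1/q-c_ks_k^{2q-1}/2.$$

Hence $s_k\ge t_k$ and $\nu^{k+1}\le t_k^{1-q}$. If $s_k=0$, then $\Phi_k(t_k)\ge0$ gives $\nu^{k+1}=b_k\le\frac32t_k^{1-q}$. In both cases, $\nu^{k+1}=O(\sqrt{c_k})=O(k^{1/4})$. Since $c_ks_k^q\le b_k$, it follows from (3.12) that $x^k\to0$ and $\liminf c_k\rho_k\ge1$.

If $s_k=0$ for all large $k$, then eventually $\nu^{k+1}-\nu^k=c_k\rho_k^2\ge1/(2\sqrt k)$, contradicting $\nu^k=O(k^{1/4})$. Thus $s_k\ge t_k$ infinitely often. At these iterations $s_k^q\ge1/c_k$, and

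$$0<\delta_k=O(s_k^q)=O(\|x^k-\bar x\|^{2q}).$$

As $q$ is arbitrary, replacing (3.6) by $c_k\to\infty$ leaves no problem-independent Hölder exponent, even for polynomial data.

We do not know whether Theorem 3.2(i) is sharp when (1.4) fails. For quadratic data, our results place the best exponent of the logarithm in (1.5) between $1/6$ and $1/2$, but do not determine it.

## 4 Lagrangian Relaxation

In Lagrangian relaxation, $x^k$ minimizes $L(\cdot,y^k)$, while $y^k$ is supplied by a method for the dual problem. Estimates for the subgradient method were given in [22, Theorem 4.1], where an extension to bundle methods was anticipated. Theorem 2.1 shows that the choice of the dual method is immaterial as long as its iterates are bounded. In this section, let

$$u^k=\big(F(x^k),\ \max\{-\mu^k,G(x^k)\}\big),\qquad\delta_k=\|u^k\|,\qquad r^k=\frac{\partial L}{\partial x}(x^k,y^k). \tag{4.1}$$

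**Theorem 4.1** *Let $\{y^k\}\subset\mathbf R^l\times\mathbf R^m_+$ be any bounded sequence, and let $x^k\to\bar x$. Then assertions (i) and (ii) of Theorem 3.1 hold with $\delta_k$ and $r^k$ given by (4.1).*

**Proof.** The triples $(x^k,y^k+u^k,u^k)$ are admissible and bounded, and

$$\Big\|\frac{\partial L}{\partial x}(x^k,y^k+u^k)\Big\|\le\|r^k\|+O(\delta_k).$$

Assertion (ii) follows from (2.5), since $\delta_k^2=O(\delta_k)$. For assertion (i), the second part of Theorem 2.1 applies to all large $k$ for which $\delta_k$ is below a fixed positive threshold. For the other $k$, the estimate is trivial. ∎

The residual in (4.1) does not exceed the one in [22, (4.9)]. Under the assumptions of Theorem 4.1, it tends to zero whenever all limit points of $\{y^k\}$ belong to $\mathcal M(\bar x)$.
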